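# When Is It Safe To Pool? Characterizing the Fair Objectives That Never Punish a Group for Its Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A group that contributes data to a fair shared model expects not to be worse off for doing so. We determine when a learner can promise this. For three or more groups, and among all malfare functions that are monotone norms, the promise is compatible with arbitrarily accurate learning *if and only if* the malfare is a weighted power-mean. For power-means, we construct a distribution-free learner under which no group's expected risk ever increases with its own sample size. It applies to any class with vanishing Rademacher averages under standard bounded losses, and has polynomial sample complexity for VC classes. We also determine which tolerances can be met: either the limiting excess malfare or the harm from contributing can be exactly zero while the other is arbitrarily small, but they cannot both be zero.

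## 1 INTRODUCTION

The usual remedy for a model that serves some group poorly is to obtain more data from that group. This presumes that the group gains by supplying the data. In welfare-centric fair learning, one shared model is trained to minimize a *malfare function* of the per-group risks (Cousins, 2021, 2023). A group's samples then also determine how much it is asked to concede to the other groups.

Cousins, Kumar, and Venkatasubramanian (2024) ask when groups benefit from pooling their data in this setting. They show that other groups' samples restrict the class over which a group effectively learns, which tightens the bound on its train-test gap. This leaves open what happens to its *risk*. In fact, under empirical malfare minimization, a group that already has arbitrarily many samples can nearly double its expected risk by contributing more (section 4).

We ask whether any learner avoids this. Call a learner *$\gamma$-participatory* if no group can raise its own expected risk by more than $\gamma$ by contributing more samples, whatever the distributions and sample sizes. Call it *$\varepsilon$-accurate* if its excess malfare is at most $\varepsilon$ in the large-sample limit. We prove a dichotomy.

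- For weighted power-means, including utilitarian and egalitarian malfare, every pair $(\varepsilon,\gamma)\neq(0,0)$ is achievable. The pair $(0,0)$ is not.
- For every other monotone norm, a whole neighborhood of $(0,0)$ is unachievable. This covers every Gini, top-$k$, and utilitarian-maximin malfare other than the utilitarian and egalitarian ones.

The main construction is the case $\gamma=0$, where contributing all of its data is a weakly dominant choice of sample size for every group.

Section 2 gives notation and related work. Section 3 states the characterization, builds the two learners (sections 3.1 and 3.2), and gives the impossibility results (section 3.3). Section 4 works through examples. All proofs are in appendix A.

## 2 BACKGROUND

We first fix the setting, and then discuss the literature.

### 2.1 Preliminaries

Let $\mathcal H\subseteq\mathcal X\to\mathcal Y'$ be a hypothesis class and $\ell:\mathcal Y'\times\mathcal Y\to[0,1]$ a loss. To avoid measurability issues, $\mathcal H$ is countable, with a fixed enumeration. Predictors may randomize, in which case their loss is averaged over that randomness.

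The *rank* of $\ell$ is the affine dimension of the set of functions $\{\ell(y',\cdot):y'\in\mathcal Y'\}$. It is finite whenever $\mathcal Y$ or $\mathcal Y'$ is finite, and it is at most $2$ for square loss. Classification and bounded logistic and least-squares regression thus have finite rank.

**Group-Fair Learning.** Each group $i\in[g]$ supplies $m_i\ge0$ independent samples from its distribution $\mathcal D_i$. No relation between the distributions is assumed. Write $R_i(f)$ for the risk of $f$ on $\mathcal D_i$, $\hat R_i(f)$ for its empirical risk, and $R(f)=(R_1(f),\dots,R_g(f))$. A *learner* uses the samples, and possibly internal randomness, to output one shared predictor $\hat f$.

**On Malfare Functions.** We allow any monotone norm, symmetric or not. Let $e_i$ be the $i$th standard basis vector.

**Definition 1 (Malfare).** A *malfare function* is a monotone, convex, positively homogeneous map $M:[0,\infty)^g\to[0,\infty)$ with $M(1,\dots,1)=1$ and $a_i\doteq M(e_i)>0$ for all $i$. It is a *weighted power-mean* if, for some $p\in[1,\infty]$,
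$$M(r)=\|(a_1r_1,\dots,a_gr_g)\|_p .$$

For finite $p$, the usual weights are $w_i=a_i^p$. Egalitarian malfare has $p=\infty$ and all $a_i=1$. Every malfare function is $1$-Lipschitz in $\|\cdot\|_\infty$ and obeys $M(r)\le\sum_ia_ir_i$. The *excess malfare* of $f$ is
$$\mathcal E(f)\doteq\Big(M(R(f))-\inf_{h\in\mathcal H}M(R(h))\Big)_+ .$$

**Definition 2 (Accuracy and Participation).** Let $\mathbb E_{m}$ denote expectation at sample sizes $m=(m_1,\dots,m_g)$. A learner is *$\varepsilon$-accurate* if
$$\limsup_{\min_i m_i\to\infty}\ \sup_{\mathcal D_{1:g}}\ \mathbb E_m\,\mathcal E(\hat f)\le\varepsilon .$$
It is *$\gamma$-participatory* if, for all $\mathcal D_{1:g}$, all $m$, all $i$, and all integers $j\ge1$,
$$\mathbb E_{m+je_i}\,R_i(\hat f)\le\mathbb E_m\,R_i(\hat f)+\gamma .$$
A pair $(\varepsilon,\gamma)\in[0,\infty)^2$ is *achievable* if one learner has both properties.

The case $m_i=0$ compares pooling with abstaining and receiving the model trained on everyone else.

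**Statistical Background.** Let $\mathfrak R_n$ be the supremum over distributions of the Rademacher average of $\ell\circ\mathcal H$ on $n$ samples. We use the following consequences of symmetrization, the Efron–Stein inequality, and McDiarmid's inequality (Boucheron et al., 2013). Each of $\sup_h(\hat R-R)$ and $\sup_h(R-\hat R)$ has mean in $[0,2\mathfrak R_n]$, has variance at most $1/(4n)$, and exceeds its mean by $t$ with probability at most $e^{-2nt^2}$.

Hence, for any one additional fixed predictor $b$, the deviation $Z=\sup_{h\in\mathcal H\cup\{b\}}|\hat R(h)-R(h)|$ satisfies
$$\mathbb E Z^2\le\Delta_n^2\doteq8\mathfrak R_n^2+\tfrac1n,\qquad \mathbb P(Z>2\mathfrak R_n+t)\le4e^{-2nt^2}.\tag{1}$$
For binary classification with VC dimension $d\geq 1$, we have $\Delta_n^2=O(d/n)$.

### 2.2 Related work

Cousins (2021, 2023) derives power-mean malfare from axioms that include independence of unconcerned agents, building on Debreu (1959) and Gorman (1968). We derive that independence from a requirement on learners. The step from independence to $p$-norms is essentially the theorem of Bohnenblust (1940), and we include its short proof.

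**No-show paradoxes.** A voter can be harmed by voting (Fishburn and Brams, 1983; Moulin, 1988). Maximizing a sum of *known* utilities avoids this; see Brandl et al. (2019) for a broad generalization. In learning, the utilities are estimated, and estimation error alone can make participation harmful.

**Monotone learning.** Viering et al. (2019) asked whether expected risk can be made monotone in the sample size. For classification under a single distribution, Pestov (2022) and Bousquet et al. (2022) give learners that are both monotone and consistent. We show that, for general bounded losses, this combination is impossible once two groups share a model. We then construct learners that relax either property by an arbitrarily small amount.

**Incentives to pool.** Blum et al. (2021) and Karimireddy et al. (2022) study data contribution with utilities that are assumed to increase with data. Donahue and Kleinberg (2021) study coalitions in mean estimation and linear regression. Dwork et al. (2018) compare shared models with separate ones. When groups conflict, no shared model can match every separate model, so our comparison is between shared models. To our knowledge, no earlier work gives a distribution-free participation guarantee for malfare minimization.

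**Techniques.** Randomly shifted rounding is used in replicable learning (Impagliazzo et al., 2022). Mixing a nearly incentive-compatible rule with a strictly rewarding one appears in Nissim et al. (2012). Dughmi et al. (2017) obtain exact incentives from samples through Bernoulli factories, and Bousquet et al. (2022) obtain exact monotonicity by mixing in random predictions. Section 3.2 draws on each of these ideas.

## 3 GUARANTEEING PARTICIPATION IN FAIR TRAINING

The two impossibility theorems already hold in the *two-action problem*. Here $\mathcal X$ is one point, a prediction is a probability $u\in[0,1]$, and a label is $y=(y_0,y_1)\in[0,1]^2$. The loss is
$$\ell(u,y)=(1-u)y_0+uy_1,$$
and $\mathcal H$ consists of the rational $u$. This loss has rank $1$, and $\mathfrak R_n=O(1/\sqrt n)$. Every randomized predictor is equivalent to its mean $u$, so improper learners are covered.

**Theorem 3 (Characterization).** *Let $g\ge3$, and let $M$ be a malfare function.*

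1. *If $M$ is a weighted power-mean, then every $(\varepsilon,\gamma)\ne(0,0)$ is achievable, for every finite-rank loss and every class with $\mathfrak R_n\to0$.*
2. *Whatever $M$ is, $(0,0)$ is not achievable in the two-action problem.*
3. *If $M$ is not a weighted power-mean, then there is $c_M>0$ such that $(c_M,c_M)$ is not achievable in the two-action problem.*

In sections 3.1 and 3.2, $M$ is a weighted power-mean and $\mathfrak R_n\to0$. Both learners turn each group's own data into a *score* $q_i:\mathcal H\to[0,\infty)$ that takes finitely many values. For $S\subseteq[g]$, let
$$h_S\doteq\text{the first minimizer in }\mathcal H\text{ of }\sum_{i\in S}\big(a_iq_i(h)\big)^p .\tag{2}$$

For $p=\infty$, sort the values $a_iq_i(h)$ in decreasing order and minimize lexicographically. On any finite set of score vectors, this order agrees with (2) for all large enough finite exponents. Proofs that compare finitely many score functions may therefore treat the exponent as finite. In all cases, $h_S$ minimizes $\|(a_iq_i(h))_{i\in S}\|_p$.

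### 3.1 Consistent Learners

Empirical malfare minimization can reward withholding because a noisy group sometimes wins by luck. We offset this by giving a group slightly more weight whenever its estimates improve.

Fix $\gamma\in(0,1]$. Let $n_0=0$, and for $t\ge1$ let $n_t$ be the least $n$ with $\Delta_n\le\gamma2^{-t}/16$. The *level* of group $i$ is the largest $t$ with $n_t\le m_i$. At level $0$, set $q_i=0$. At level $t\ge1$, compute empirical risks on the first $n_t$ samples, round them down to multiples of $1/n_t$, and multiply by $1-2^{-t}$ to obtain $q_i$. Output $h_{[g]}$.

**Theorem 4 (Consistency with Arbitrarily Small Harm).** *For any bounded loss, this deterministic, proper learner is $\gamma$-participatory. Whenever all $m_i\ge1$,*
$$\mathbb E_m\,\mathcal E(h_{[g]})\le\frac{40}{\gamma}\sum_{i=1}^ga_i\Delta_{m_i}.$$

### 3.2 Exactly Participatory Learners

Reaching $\gamma=0$ is harder. A nearly indifferent group has almost nothing to gain, yet its sampling noise still moves the model. We shrink the harm from that noise, repay it with a small reward, and make it vanish as fast as the reward does.

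**Shrinking the harm.** Fix $\varepsilon>0$, draw $U_i$ uniformly from $[0,1)$, and use $n$ samples to set
$$q_i(h)\doteq\varepsilon\big\lceil\hat R_i(h)/\varepsilon+U_i\big\rceil .\tag{3}$$
The harm from joining then scales with the *square* of the group's generalization bound.

**Lemma 5 (Rounding).** *Let $i\notin S$, and fix arbitrary scores for the groups in $S$. With $q_i$ as in (3),*
$$\mathbb E\big(R_i(h_{S\cup\{i\}})-R_i(h_S)\big)_+\le4\Delta_n^2/\varepsilon .$$

**Signed mixtures.** One might ignore a group unless a test shows that it has something at stake. Such a test still fires with positive probability on some exactly indifferent groups. To cancel this, we let hypotheses receive slightly *negative* weight.

**Lemma 6 (Signed Mixtures).** *Suppose $\ell$ has finite rank $k$, and let $\kappa=2(k+1)$. There is a randomized predictor $b$ with the following property. Whenever $\sum_j(c_j^++\kappa c_j^-)\le1$, some randomized predictor has loss*
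$$\ell(b,y)+\sum_jc_j\big(\ell(h_j(x),y)-\ell(b,y)\big)$$
*at every $(x,y)$. We denote it by $b+\sum_jc_j(h_j-b)$.*

**The gate.** Fix $\tau\in(0,1]$, and take $2n$ independent $\pm1$ coins with mean $\alpha$. Let $\sigma$ be the sign of the average of the first $n$ coins if that average has magnitude at least $\tau$, and let $\sigma=0$ otherwise. Define $\sigma'$ likewise from the last $n$ coins. The *gate* $G$ is the average of $\sigma\sigma'$ over all reorderings of the coins. Write $s(\alpha)=\mathbb E\sigma$ and $\zeta=2e^{-n\tau^2/2}$.

**Lemma 7 (Gate).** *Suppose $n\tau^2\ge32$.*

1. *Always $-\zeta\le G\le1$. If the average of all $2n$ coins has magnitude at least $2\tau$, then $G\ge1-2\zeta$.*
2. *For every $\alpha\in[-1,1]$, we have $\mathbb EG=s(\alpha)^2$ and $\alpha s(\alpha)\ge\frac\tau2s(\alpha)^2$.*

**The learner.** Fix $0<\varepsilon\le\frac14$ and $\varepsilon\le\tau\le1$. Put $\eta=\varepsilon/(\kappa g)$, and choose $n$ with
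$$\Delta_n^2\le\varepsilon\eta\tau/32 .\tag{4}$$
If $m_i<4n$, leave group $i$'s data unread and set $G_i=\sigma_i=0$. Otherwise use its first $4n$ samples as follows.

1. On the first $n$, choose the first $f_i\in\mathcal H$ that maximizes $|\hat R_i(b)-\hat R_i(\cdot)|$ to within $\varepsilon$.
2. On the next $n$, form the score (3).
3. Turn each of the last $2n$ samples $(x,y)$ into a $\pm1$ coin with mean $\ell(b,y)-\ell(f_i(x),y)$. Compute $\sigma_i$ and $G_i$ from these coins.

With $\pi_S=\prod_{i\in S}G_i\prod_{i\notin S}(1-G_i)$, output
$$\hat f\doteq b+(1-2\varepsilon)\sum_{S\subseteq[g]}\pi_S\,(h_S-b)+\eta\sum_{i=1}^g\sigma_i\,(f_i-b).\tag{5}$$
The first sum is the fair model, and the second is the reward. Define the *stake* of group $i$ as $\rho_i\doteq\sup_{\mathcal H}R_i-\inf_{\mathcal H}R_i$.

**Theorem 8 (Exact Participation).** *For any finite-rank loss, (5) is a valid randomized predictor, and the following hold.*

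1. *The learner is $0$-participatory. This remains true when the other groups' data are fixed arbitrarily.*
2. *If $n\ge8\varepsilon^{-2}\ln(10g/\delta)$ and all $m_i\ge4n$, then with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le7\varepsilon+\max\{\rho_i:\rho_i<12\tau\},$$
*where an empty maximum is $0$.*

Taking $\tau=\varepsilon$ gives excess malfare at most $19\varepsilon$ for all distributions. For binary classification with VC dimension $d$, this needs
$$O\Big(\frac{gd}{\varepsilon^3}+\frac{\ln(g/\delta)}{\varepsilon^2}\Big)$$
samples per group, uniformly over $p$ and the weights.

If accuracy is required only when every stake is at least some $\rho\ge12\varepsilon$, take $\tau=\rho/12$. The first term then becomes $gd/(\rho\varepsilon^2)$, so for fixed $g$ and $\rho$ the sample complexity has the order of ordinary agnostic learning. Participation still holds for all distributions.

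### 3.3 Limits on Participation

The learner (5) stops improving at a prescribed accuracy. Some such floor is unavoidable.

**Theorem 9 (Accuracy Floor).** *Let $g\ge2$, let $M$ be any malfare function, and put $\lambda=a_1M(0,1,\dots,1)/24>0$. Suppose a learner for the two-action problem is $\varepsilon$-accurate and $\gamma$-participatory. If $\mathbb E_m\mathcal E(\hat f)\le a_1/4$ for all distributions whenever all $m_i\ge n$, then*
$$\varepsilon+\gamma\ge\lambda^{n+1}/2 .$$

This obstruction shrinks as $n$ grows. Outside the power-means there is another, which no amount of data removes. A group's overall risk level changes how the *other* groups are traded off, and that change can go against it.

**Theorem 10 (Only Power-Means).** *Let $g\ge3$, and suppose $M$ is not a weighted power-mean. There are $c_M>0$, a group $i$, and two noiseless instances of the two-action problem with the following property. For every $c_M$-accurate learner and all large enough sample sizes, on one of these instances group $i$ lowers its expected risk by more than $c_M$ by contributing nothing.*

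The theorem assumes nothing about the learner's behavior when a group abstains. Trying to punish abstention therefore does not help.

## 4 EXAMPLES

Three exact calculations illustrate the results.

**Empirical malfare minimization can nearly double a contributor's risk.** Take the two-action problem with two groups and equal utilitarian weights, and fix any odd $n$. Group 1 has $y=(B,0)$ for a fair bit $B$. Group 2 always has $y=(0,\frac12+\frac1{4n})$.

The empirical minimizer chooses $u=1$ when the average of $B$ exceeds $\frac12+\frac1{4n}$, and $u=0$ when it is smaller. With $n$ samples from group 1, each outcome has probability $\frac12$, so its expected risk is $\frac14$. As $m_1\to\infty$, its expected risk tends to $\frac12$.

**A Gini malfare forces a visible loss.** Let $g=3$, and let $M$ average the two largest risks. In units of $\frac13$, groups 1 and 2 have risks $3-u$ and $2u$. If group 3 has risk $1-u$, the unique optimum is $u=\frac13$. If it has risk $2+u/2$, the unique optimum is $u=1$.

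When group 3 abstains, the mean output $\bar u$ is the same in both instances. Under a $0$-accurate learner, contributing therefore costs it $\bar u-\frac13-o(1)$ units in the first and $(1-\bar u)/2-o(1)$ in the second. The larger is at least $\frac29-o(1)$ units, or about $7.4$ percentage points of risk.

**Finite rank cannot be dropped from theorem 8.** Let $\mathcal X$ be one point and $\mathcal H=\mathcal Y'=\mathbb N$. Use labels $(k,\pm)$ with loss $\frac12(1\pm\mathbf 1[y'=k])$, and one further label with zero loss. Bounding the supremum over $k$ by the Euclidean norm gives $\mathfrak R_n\le1/(2\sqrt n)$.

All groups but the first always have the zero-loss label. Group 1 has label $(k,-)$ with probability $\frac12+t$, and $(k,+)$ otherwise. Let $P_t(k)$ be the overall probability that the output predicts $k$, so that group 1 has expected risk $\frac12-tP_t(k)$. Let $P_\varnothing(k)$ be that probability when group 1 abstains.

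Suppose a learner is $0$-participatory and $\varepsilon$-accurate with $\varepsilon<a_1/4$. At some sample sizes $m$, accuracy gives $P_{1/2}(k)\ge\frac12$ for all $k$, and hence $P_0(k)\ge2^{-m_1-1}$. For $t<0$, participation gives $P_t(k)\le P_\varnothing(k)$. Since $P_t(k)$ is a polynomial in $t$, we get $P_\varnothing(k)\ge2^{-m_1-1}$ for every $k\in\mathbb N$, which is impossible.

## 5 CONCLUSION

Whether groups can safely pool their data depends on the fairness concept. Among monotone norms on three or more groups, the weighted power-means are exactly those for which arbitrarily accurate learning need never harm a contributor. This justifies power-mean malfare without assuming symmetry or independence.

The exact learner has costs. It randomizes its predictions, ignores groups below a sample quota, and as written evaluates (2) on $2^g$ subsets. Its guarantee concerns a choice of sample size, and does not cover discarding samples after inspecting them. We do not know whether the factor $g$ or the worst-case exponent $3$ in its sample complexity is necessary.

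## A Proofs

We begin with the consistent learner.

**Proof of theorem 4.** Fix the other groups' data, and compare two levels $t<t'$ of group $i$. Let $q,q'$ be its scores and $h,h'$ the outputs. Put $\omega=1-2^{-t}$ and $\omega'=1-2^{-t'}$. Let $Z=\sup|q-\omega R_i|$ and $Z'=\sup|q'-\omega'R_i|$. At level $0$ we have $Z=0$. Otherwise (1) gives
$$\mathbb EZ\le\Delta_{n_t}+1/n_t\le\gamma2^{-t}/8,$$
and likewise for $Z'$.

Add the optimality inequalities for $h$ and $h'$ in (2). The other groups' terms cancel, leaving
$$q'(h')^p-q'(h)^p\le q(h')^p-q(h)^p .\tag{6}$$
Let $D=R_i(h')-R_i(h)$, and suppose $(\omega'-\omega)D>2(Z+Z')$. Then
$$q'(h')-q'(h)\ge\omega'D-2Z'>\omega D+2Z\ge\max\{0,\,q(h')-q(h)\}.$$
Since $R_i(h')\ge D$, we also have $q'(h')>q(h')$.

If $q(h')\le q(h)$, this already contradicts (6). Otherwise, the interval $[q'(h),q'(h')]$ is longer than $[q(h),q(h')]$ and has a higher right endpoint. The convex, strictly increasing function $x^p$ then has a strictly larger increment over it, again contradicting (6).

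Because $\omega'-\omega\ge2^{-t-1}$, we conclude that $D\le2^{t+2}(Z+Z')$. Hence $\mathbb ED\le\frac34\gamma$. If the level is unchanged, so is the output. This proves participation.

For accuracy, let $t_i$ be the level of group $i$, and $Z_i$ its deviation as above. Then $R_i-2^{-t_i}-Z_i\le q_i\le R_i+Z_i$. The output minimizes $M(q(\cdot))$, so
$$\mathcal E(h_{[g]})\le\sum_ia_i(2^{-t_i}+2Z_i).$$
The expectation of the right side is at most $\frac54\sum_ia_i2^{-t_i}$. Finally, $m_i<n_{t_i+1}$ implies $2^{-t_i}<32\Delta_{m_i}/\gamma$. ∎

We next prove the three lemmas behind the exact learner.

**Proof of lemma 5.** Write $h=h_S$ and $h'=h_{S\cup\{i\}}$. We claim that either $h'=h$ or $q_i(h')<q_i(h)$.

Suppose $q_i(h')\ge q_i(h)$. Then $h$ is at least as good as $h'$ both in the sum over $S$ and in the term of group $i$. Optimality of $h'$ forces equality in both. Each hypothesis thus minimizes both objectives. Since each is a first minimizer, they coincide.

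Now suppose $R_i(h')>R_i(h)$, and let $Z=\sup_{\mathcal H}|\hat R_i-R_i|$. By the claim, some point $x$ of the grid $\varepsilon(\mathbb Z-U_i)$ satisfies $\hat R_i(h')\le x<\hat R_i(h)$. Consequently
$$R_i(h')-R_i(h)\le2Z\qquad\text{and}\qquad|x-R_i(h)|\le Z .$$
Neither $h$ nor $Z$ depends on $U_i$. Given the sample, the grid therefore comes within $Z$ of $R_i(h)$ with probability at most $2Z/\varepsilon$. The expected harm is at most $4\mathbb EZ^2/\varepsilon$, and (1) finishes the proof. ∎

**Proof of lemma 6.** The functions $\ell(y',\cdot)$ form a bounded set spanning a $k$-dimensional affine space. Choose $k+1$ of them whose simplex has at least half the supremum of the volumes of such simplices. Let $b$ be uniform over the corresponding predictions.

Barycentric coordinates are signed ratios of volumes, so each $\ell(y',\cdot)$ has coordinates $\nu_0,\dots,\nu_k\in[-2,2]$. The numbers
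$$\frac{1+1/\kappa}{k+1}-\frac{\nu_j}{\kappa}$$
are nonnegative and sum to $1$. They define a random prediction, the *reflection* of $y'$, whose loss is $\ell(b,\cdot)-(\ell(y',\cdot)-\ell(b,\cdot))/\kappa$.

On input $x$, predict $h_j(x)$ with probability $c_j^+$ and its reflection with probability $\kappa c_j^-$. Use $b$ with the remaining probability. This has the stated loss. ∎

**Proof of lemma 7.** For part 1, fix the coins and reorder them uniformly at random. By Hoeffding's (1963) inequality for sampling without replacement, the first-half average differs from the overall average by at least $\tau$ with probability at most $\zeta$. The second-half average differs from the overall average by the same amount. Outside this event, $\sigma\sigma'\ne-1$. If the overall average also has magnitude at least $2\tau$, then outside this event $\sigma\sigma'=1$. Part 1 follows.

For part 2, exchangeability and independence give $\mathbb EG=\mathbb E[\sigma\sigma']=s(\alpha)^2$. The function $s$ is odd and nondecreasing, so it suffices to prove
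$$|s(\alpha)|\le2|\alpha|/\tau .$$
This is immediate for $|\alpha|\ge\tau/2$.

For $|\alpha|\le\tau/2$, Hoeffding's inequality gives $\mathbb E\sigma^2\le2e^{-n\tau^2/8}$. With $\xi_1,\dots,\xi_n$ denoting the coins, differentiating the likelihood gives
$$s'(\alpha)=\mathbb E\Big[\sigma\sum_{j=1}^n\frac{\xi_j}{1+\alpha\xi_j}\Big].$$
The sum has mean zero and variance $n/(1-\alpha^2)\le2n$. By Cauchy–Schwarz,
$$|s'(\alpha)|\le2\sqrt n\,e^{-n\tau^2/16}\le2/\tau,$$
since $\sqrt x\,e^{-x/16}\le1$ for $x\ge32$. Integrating from $s(0)=0$ completes the proof. ∎

We can now analyze the exact learner.

**Proof of theorem 8.** We first check that (5) is valid. Let $y=1/\eta\ge8$. Since $\Delta_n^2\ge1/n$ and $\tau\ge\varepsilon$, condition (4) gives $n\tau^2\ge32y$. Thus lemma 7 applies, and $\zeta\le2e^{-16y}$. Using $g\le y$ and $\eta\tau\ge y^{-2}$,
$$12g\zeta\le24ye^{-16y}\le\eta\tau\le\varepsilon/\kappa .\tag{7}$$

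The weights satisfy $\sum_S\pi_S=1$ and
$$\sum_S|\pi_S|=\prod_i\big(|G_i|+|1-G_i|\big)\le(1+2\zeta)^g\le1+4g\zeta .$$
Their positive mass is therefore at most $1+2g\zeta$, and their negative mass at most $2g\zeta$. The sum in the condition of lemma 6 is at most
$$(1-2\varepsilon)(1+2g\zeta)+2\kappa g\zeta+\kappa g\eta\le1-\varepsilon+4\kappa g\zeta\le1 .$$

*Part 1.* The output depends on $m_i$ only through whether $m_i\ge4n$. It suffices to compare the output $\hat f$, with group $i$ read, to the output $\hat f^\circ$, with group $i$ unread.

Fix the data and randomness of all other groups. Let $\pi^\circ$ be the weights of $\hat f^\circ$. For $S\not\ni i$, we have $\pi_S=(1-G_i)\pi_S^\circ$ and $\pi_{S\cup\{i\}}=G_i\pi_S^\circ$. With $\alpha_i=R_i(b)-R_i(f_i)$, this gives the identity
$$R_i(\hat f)-R_i(\hat f^\circ)=(1-2\varepsilon)\,G_iW-\eta\,\sigma_i\alpha_i,$$
where
$$W=\sum_{S\not\ni i}\pi_S^\circ\big(R_i(h_{S\cup\{i\}})-R_i(h_S)\big).$$

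Apply lemma 5 to the terms of positive weight, and bound the remaining risk differences in magnitude by $1$. By (4) and (7),
$$\mathbb EW\le(1+2g\zeta)\frac{4\Delta_n^2}{\varepsilon}+2g\zeta\le\frac{\eta\tau}4+\frac{\eta\tau}6 .$$

The variable $W$ depends only on the second block of group $i$'s samples and on $U_i$. It is thus independent of $G_i$. Given $f_i$, the coins are independent with mean $\alpha_i$, so lemma 7 yields
$$\mathbb EG_i=\mathbb E\,s(\alpha_i)^2\ge0,\qquad\mathbb E[\sigma_i\alpha_i]\ge\frac\tau2\,\mathbb E\,s(\alpha_i)^2 .$$
Combining these bounds,
$$\mathbb E\big[R_i(\hat f)-R_i(\hat f^\circ)\big]\le-\frac{\eta\tau}{12}\,\mathbb E\,s(\alpha_i)^2\le0 .$$

*Part 2.* Condition (4) implies $2\mathfrak R_n\le\varepsilon/4$. By (1), Hoeffding's inequality, and a union bound, the following hold for all groups, except with probability $10ge^{-n\varepsilon^2/8}\le\delta$:

- On each of the first two blocks, the deviation over $\mathcal H\cup\{b\}$ is at most $\varepsilon/2$.
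- The average of the $2n$ coins is within $\varepsilon$ of $\alpha_i$.

Assume these events. Let $B=\{i:\rho_i\ge12\tau\}$ and $\bar\rho=\max_{i\notin B}\rho_i$. Since $\sup_h|R_i(b)-R_i(h)|\ge\rho_i/2$, the choice of $f_i$ gives $|\alpha_i|\ge\rho_i/2-3\varepsilon$. For $i\in B$, the coin average thus has magnitude at least $6\tau-4\varepsilon\ge2\tau$. Hence $G_i\ge1-2\zeta$.

Consider any $S\supseteq B$. Define $v_i(h)=q_i(h)$ for $i\in S$, and $v_i(h)=\inf_{\mathcal H}R_i$ for $i\notin S$. The coordinates outside $S$ are constant and $M$ is a power-mean, so $h_S$ minimizes $M(v(\cdot))$. Coordinatewise, for every $h$,
$$R(h)-\tfrac\varepsilon2-\bar\rho\le v(h)\le R(h)+\tfrac52\varepsilon .$$
It follows that
$$M(R(h_S))\le\inf_hM(R(h))+3\varepsilon+\bar\rho .\tag{8}$$

The sets $S\not\supseteq B$ have total absolute weight at most $\sum_{i\in B}(1-G_i)(1+2\zeta)^g\le4g\zeta$. Discard these sets and all sets of negative weight, which removes absolute weight at most $6g\zeta$. Normalize the remaining weights to a probability distribution $\mu$. Then $\|\pi-\mu\|_1\le12g\zeta\le\varepsilon$.

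In (5), replacing $\pi$ by $\mu$ changes each risk by at most $\varepsilon$. Removing the factor $1-2\varepsilon$ then changes it by at most $2\varepsilon$, and removing the reward by at most $\varepsilon$. Hence, coordinatewise,
$$R(\hat f)\le\sum_S\mu_SR(h_S)+4\varepsilon .$$
Convexity of $M$ and (8) give the claim. ∎

We turn to the impossibility results.

**Proof of theorem 9.** Let $\beta=a_1/8$, so that $M(0,\beta,\dots,\beta)=3\lambda$. Every group but the first always has label $(\beta,2\beta)$, and thus risk $\beta(1+u)$. Take any integer $N\ge n$.

First let group 1 always have label $(1,0)$. The malfare at $u$ is at least $a_1(1-u)$, and the malfare at $u=1$ is at most $2\beta$. Hence $\mathcal E(u)\ge a_1(\frac34-u)$. At sample sizes $(n,N,\dots,N)$, the hypothesis forces $\mathbb Eu\ge\frac12$.

Now let group 1 have label $(1,0)$ with probability $\lambda$, and $(0,0)$ otherwise. Its risk is $\lambda(1-u)$. With probability $\lambda^n$, its $n$ samples coincide with those of the first instance. Therefore
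$$\mathbb E_{(n,N,\dots,N)}\,u\ge\lambda^n/2 .$$

The function $\varphi(x)=M(\lambda,x,\dots,x)$ is convex, with $\varphi(0)\le\lambda$ and $\varphi(\beta)\ge3\lambda$. In this second instance, the malfare at $u$ is at least
$$\varphi(\beta(1+u))-\lambda u\ge\varphi(\beta)+2\lambda u-\lambda u .$$
The malfare at $u=0$ is $\varphi(\beta)$, so $\mathcal E(u)\ge\lambda u$. Participation of group 1 now gives
$$\frac{\lambda^{n+1}}2\le\lambda\,\mathbb E_{(n,N,\dots,N)}u\le\lambda\,\mathbb E_{(N,\dots,N)}u+\gamma\le\mathbb E_{(N,\dots,N)}\mathcal E(u)+\gamma .$$
Let $N\to\infty$. ∎

Theorem 10 uses the following form of Bohnenblust's (1940) theorem.

**Lemma 11.** *Let $g\ge3$. Suppose that, for every $i$, every $c>0$, and all $x,x'\ge0$ with $x_i=x_i'=0$,*
$$M(x)=M(x')\implies M(x+ce_i)=M(x'+ce_i).$$
*Then $M$ is a weighted power-mean.*

**Proof.** Let $N(v)=M(v_1/a_1,\dots,v_g/a_g)$, so that $N(e_i)=1$. By hypothesis, $N(xe_j+ye_i)$ is unchanged if either index is replaced while the two stay distinct. As $g\ge3$, such replacements connect all ordered pairs of distinct indices. This value therefore defines one commutative operation $x\circ y$, which is continuous, monotone, and homogeneous.

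The hypothesis also gives $N(v+ye_i)=N(v)\circ y$ whenever $v_i=0$. Evaluating $N$ on three coordinates in two orders shows that $\circ$ is associative, and $N(v)=v_1\circ\dots\circ v_g$.

Let $k_n=1\circ\dots\circ1$, with $n$ terms. This sequence is nondecreasing, with $k_1=1$, $k_2\le2$, and $k_{nm}=k_nk_m$. Comparing powers of $n$ with powers of $2$ gives $k_n=n^\theta$, where $\theta=\log_2k_2\in[0,1]$.

If $\theta=0$, monotonicity and homogeneity give $x\circ y=\max(x,y)$. Otherwise $n^\theta\circ m^\theta=(n+m)^\theta$ for all positive integers $n,m$. Homogeneity and continuity then give $x\circ y=(x^p+y^p)^{1/p}$ with $p=1/\theta$. ∎

**Proof of theorem 10.** By lemma 11, after relabeling the groups, there is $c>0$ such that $F(x)=M(x,c)$ is not constant on some level set $\{f=L\}$ of $f(x)=M(x,0)$. Here $x\in[0,\infty)^{g-1}$. We have $L>0$, because $f$ vanishes only at the origin.

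We first find a segment on which $f$ and $F$ disagree. By continuity, choose two strictly positive points of the level set at which $F$ differs. Rescale each point of the segment joining them onto the level set. This gives a Lipschitz path along which $F$ is Lipschitz and nonconstant.

At some interior point $z$ of the path, the path has a derivative $v_0$ and $F$ has a nonzero derivative along it. Reversing the path if needed, there is $A>0$ such that, as $t\to0$ from either side,
$$f(z+tv_0)=L+o(t),\qquad F(z+tv_0)=F(z)-At+o(t).$$
Let $v=v_0+\beta z$, where $\beta>0$ and $\beta\|z\|_\infty\le A/2$. Homogeneity gives $f(z+tv)=L+\beta Lt+o(t)$. For $t>0$, the Lipschitz property gives $F(z+tv)\le F(z)-At/2+o(t)$. So for some small $t>0$, the points $z\pm tv$ are positive, and
$$f(z-tv)<f(z),\qquad F(z+tv)<F(z).$$

Put $x(u)=z+(2u-1)tv$ for $u\in[0,1]$. By homogeneity of $M$, we may scale $z$, $v$, and $c$ together so that $c$ and all entries of $x(u)$ are at most $\frac12$. Define
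$$D=\min\{f(z)-f(x(0)),\ F(z)-F(x(1))\}\in(0,\tfrac12].$$
Convexity gives $f(x(u))\ge f(z)$ for $u\ge\frac12$, and $F(x(u))\ge F(z)$ for $u\le\frac12$. Both functions are $1$-Lipschitz in $u$, so
$$\begin{aligned}f(x(u))-f(x(0))&\ge D-(\tfrac12-u)_+,\\ F(x(u))-F(x(1))&\ge D-(u-\tfrac12)_+ .\end{aligned}\tag{9}$$

We now define the two instances. In both, each group $j<g$ always has label $(x_j(0),x_j(1))$, and thus risk $x_j(u)$. Let $\theta=D/4$.

- In instance I, group $g$ always has label $(\theta,0)$, and thus risk $\theta(1-u)$.
- In instance II, it always has label $(c,c+\theta)$, and thus risk $c+\theta u$.

The malfare lies between $f(x(u))$ and $f(x(u))+\theta$ in instance I, and between $F(x(u))$ and $F(x(u))+\theta$ in instance II. By (9), $\mathcal E(u)\ge D/4$ whenever $u\ge\frac12-\frac D2$ in instance I, and whenever $u\le\frac12+\frac D2$ in instance II.

Set $c_M=D^2/64$. At all large enough sample sizes, a $c_M$-accurate learner has expected excess malfare at most $D^2/32$. By Markov's inequality, each of the two events above has probability at most $D/8$. Hence
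$$\mathbb E_{\mathrm I}\,u\le\tfrac12-\tfrac D4,\qquad\mathbb E_{\mathrm{II}}\,u\ge\tfrac12+\tfrac D4 .$$

When group $g$ contributes nothing, the learner sees the same data in both instances, so its mean output $\bar u$ is the same. If $\bar u\ge\frac12$, abstaining lowers group $g$'s expected risk in instance I by at least $\theta D/4$. If $\bar u\le\frac12$, it does so in instance II. Finally, $\theta D/4=D^2/16>c_M$. ∎

It remains to assemble the characterization.

**Proof of theorem 3.** Theorem 4 achieves $(0,\gamma)$ for every $\gamma>0$. In theorem 8, take $\tau=\delta=\varepsilon$. A suitable $n$ exists because $\Delta_n\to0$. Since $\mathcal E\le1$, that learner achieves $(20\varepsilon,0)$ for every $\varepsilon\in(0,\frac14]$. This proves part 1.

A $0$-accurate learner satisfies the hypothesis of theorem 9 for some $n$, so it is not $0$-participatory. This proves part 2. Part 3 follows from theorem 10. ∎
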